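# Complexity of Finite Termination for Partial Linearization Methods on Product Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex composite problems with a sharp solution on a product of $n$ compact sets, and count the partial linearized problems needed to find this solution exactly. Let $\kappa=L\rho/\tau$, where $L$ is a Lipschitz constant of the partial gradients, $\rho$ bounds the diameters of the factors, and $\tau$ is the sharpness constant. The known estimate for Konnov's adaptive partial linearization method gives $O(n^2\kappa^2)$ iterations. For large $n$ and $\kappa\ge n$, we construct a convex quadratic problem on a box where this method, with vertex directions and initial tolerance at least $\tau\rho$, makes $\Omega(n^2\kappa)$ iterations. This holds for every admissible choice of components, including the greedy one, and is exact up to logarithmic terms. The ordinary conditional gradient method needs only $O(n\kappa\ln\kappa)$ partial problems on the same example. We also prove that the best possible order for randomized methods is $n\kappa$, provided $\kappa\ge\max\{16,\ln^2 n\}$ and the dimensions of the factors are unrestricted.

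## 1 Introduction

Many large optimization problems can be written as
$$\min_{x\in X_1\times\dots\times X_n}\to\ \mu(x)=f(x)+\sum_{i=1}^n h_i(x_i),\tag{1}$$
with a smooth function $f$, convex functions $h_i$, and convex compact sets $X_i$. When projections are costly, one can use the conditional gradient method [1, 2] or its composite form, the partial linearization (PL) method [3]. Their direction finding problem splits into $n$ partial problems
$$\min_{y_i\in X_i}\to\ \langle v,y_i\rangle+h_i(y_i),\tag{2}$$
where $v$ is a partial gradient of $f$. We refer to one solution of a problem (2) as a *call*.

Component-wise versions change one block $x_i$ at a time, either at random [4] or in a prescribed order [5, 6]. Konnov [7] proposed an adaptive rule: a block may be changed only if its partial gap reaches the current tolerance, and the tolerance is reduced when no such block remains. For convex $f$ he proved two results on the speed of this method. It attains accuracy $\varepsilon$ in $O(n^2L\rho^2/\varepsilon)$ iterations. Also, if the solution is sharp with constant $\tau$, the partial problems return the exact solution after finitely many stages. The second result comes without a count of iterations. As we shall see, accuracy of order $\tau^2/L$ suffices for it, so the first result supplies the bound $O(n^2\kappa^2)$ with $\kappa=L\rho/\tau$. The estimate of [4] gives no better order.

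Finite termination of the conditional gradient method at a sharp solution is classical; see [8]. For one polytope and $h=0$, Garber [9, Theorem 4] gave the bound $O(L\rho^2/\sigma)$, where $\sigma$ is the least reduced cost of a non-optimal vertex. One can always take $\tau=\sigma/\rho$, whereas $\sigma$ may be arbitrarily small for fixed $\tau$ and $\rho$. For a product of $n$ polytopes this bound acquires the factor $n^2$, and each iteration makes $n$ calls. Bomze, Rinaldi and Zeffiro [10] proved local identification results on products of simplices, together with equal linear rate bounds for greedy and random selection. In smooth strongly convex coordinate descent, the rate bound for greedy selection is at least as good as the one for random selection [11].

Our purpose is to determine how far the bound $O(n^2\kappa^2)$ can be improved, both for the adaptive method and for arbitrary methods.

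* With the explicit stepsize, or with the Armijo rule and affine $h$, the adaptive method needs $O(n^2\kappa\ln 2\kappa)$ iterations. Here the initial tolerance must bound the initial partial gaps, and it contributes one more logarithmic term (Theorem 1).
* The order $n^2\kappa$ cannot be avoided by any rule for choosing among the admissible blocks, if $\kappa\ge n$, $n$ is large, the initial tolerance is at least $\tau\rho$, and the calls return vertices (Theorem 2). On this example the selective steps need at least of order $n/\ln\kappa$ times more calls than the ordinary conditional gradient method (Proposition 1).
* Every randomized method needs $\Omega(n\kappa)$ calls if $\kappa\ge16$ and the blocks may have dimension of order $\kappa$ (Theorem 3). A new method finds the exact solution with $O(n\kappa+n\sqrt\kappa\ln n)$ calls on average (Theorem 4).

Thus for $\kappa\ge\max\{16,\ln^2n\}$ the optimal order is the square root of the known one.

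Several of our tools are borrowed. The example uses the classical zigzagging effect [12]. Theorem 3 combines the simplex examples of [13, 14] with the inspection of hidden signs one at a time, as in [15]; a similar scanning argument for linear oracles appears in [16]. The method of Theorem 4 joins an accelerated coordinate scheme [17] with an inner cycle of sliding type [18, 19]. Its inner steps are counted in the spirit of the perceptron bound [20].

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of the moduli of the coordinates. We set $I=\{1,\dots,n\}$. The vector $U_id$ has $d$ as its $i$-th block and zeros elsewhere.

## 2 Problem formulation and preliminary properties

Let $X=X_1\times\dots\times X_n\subset\mathbb R^N$, $h(x)=\sum_ih_i(x_i)$, and $g=f'=(g_1,\dots,g_n)$. The class $\mathcal P(n,L,\rho,\tau)$ consists of the problems (1), in any dimension, that satisfy the following assumptions from [7].

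**(A1)** Each $X_i$ is non-empty, convex and compact, with diameter at most $\rho$. Each $h_i$ is convex, lower semi-continuous and finite on $X_i$.

**(A2)** The function $f$ is convex and differentiable on $\mathbb R^N$, and $\|g_i(x+U_id)-g_i(x)\|\le L\|d\|$ for all $x$, $d$ and $i$.

**(A3)** There is a point $\bar x\in X$ such that
$$\langle g(\bar x),x-\bar x\rangle+h(x)-h(\bar x)\ge\tau\|x-\bar x\|\quad\forall x\in X.$$

We assume $\kappa=L\rho/\tau\ge1$, which can be ensured by reducing $\tau$. Rescaling $x$ and $\mu$ identifies any two classes with the same $n$ and $\kappa$. From (A2) we have
$$f(x+U_id)\le f(x)+\langle g_i(x),d\rangle+\tfrac L2\|d\|^2.\tag{3}$$

Let $S_i(v)$ be the solution set of (2). A call may return any element of it. Put $Y_i(x)=S_i(g_i(x))$ and $Y(x)=\prod_iY_i(x)$. For $x\in X$ the partial gaps are
$$\varphi_i(x)=\langle g_i(x),x_i-y_i\rangle+h_i(x_i)-h_i(y_i),\qquad y_i\in Y_i(x).$$

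We shall split the error into two parts. Write $\bar g=g(\bar x)$ and
$$B(x)=f(x)-f(\bar x)-\langle\bar g,x-\bar x\rangle,$$
$$C_i(x_i)=\langle\bar g_i,x_i-\bar x_i\rangle+h_i(x_i)-h_i(\bar x_i),\qquad R_i(x_i)=\tau\|x_i-\bar x_i\|.$$
The sums of $\varphi_i$, $C_i$, $R_i$ over $i$ are denoted by $\varphi$, $C$, $R$. The function $B$ is convex and non-negative on $\mathbb R^N$, and it satisfies (3) with gradient $g-\bar g$. Varying one block in (A3) gives $C_i\ge R_i$ on $X_i$. By convexity of $f$,
$$R(x)\le\Phi(x):=\mu(x)-\mu(\bar x)=B(x)+C(x)\le\varphi(x)\quad\forall x\in X.\tag{4}$$
Hence $\bar x$ is the only solution of (1), and it is the only point with $x\in Y(x)$.

**Lemma 1.** *(a) Let $a\in S_i(v)$. Then $\langle v-\bar g_i,a-\bar x_i\rangle\le-R_i(a)$. Moreover,*
$$\langle v'-\bar g_i,a-\bar x_i\rangle\le-\tfrac12R_i(a)\quad\text{whenever }\|v'-v\|\le\tau/2.$$

*(b) If $x\in\mathbb R^N$ and $B(x)<\tau^2/(2L)$, then $Y(x)=\{\bar x\}$.*

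*(c) $B(x)\le n^2L\rho^2/2$ for all $x\in X$.*

**Proof.** Comparing $a$ with $\bar x_i$ in (2) gives $\langle v-\bar g_i,a-\bar x_i\rangle\le-C_i(a)\le-R_i(a)$. The rest of (a) follows from the Cauchy–Schwarz inequality.

Next, apply (3) to $B$ with $d=-(g_i(x)-\bar g_i)/L$. Since $B\ge0$, we get $\|g_i(x)-\bar g_i\|^2\le2LB(x)<\tau^2$. By (a), every $a\in Y_i(x)$ then equals $\bar x_i$, which proves (b).

Finally, $x$ is the mean of the $n$ points $\bar x+nU_i(x_i-\bar x_i)$. At each of them $B\le n^2L\rho^2/2$ by (3), and convexity gives (c). $\Box$

## 3 The adaptive method and its upper estimate

We first describe the method of [7] with geometric tolerances.

**Method (APL).** Fix $z^0\in X$, $\delta_0>0$ and $\beta,\theta,\nu\in(0,1)$. Stage $l=1,2,\dots$ starts from $x=z^{l-1}$ and uses the tolerance $\delta_l=\nu^l\delta_0$. A block $s$ is *admissible* if $\varphi_s(x)\ge\delta_l$.

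*Step 1:* If no block is admissible, put $z^l=x$ and end the stage.

*Step 2:* Take any admissible $s$ and any $y_s\in Y_s(x)$. Put $d=y_s-x_s$, replace $x$ by $x^+=x+\lambda U_sd$, and return to Step 1.

Each execution of Step 2 is an iteration and needs at least one call. The *Armijo rule* takes the largest $\lambda\in\{1,\theta,\theta^2,\dots\}$ with
$$\mu(x^+)\le\mu(x)-\beta\lambda\varphi_s(x).\tag{5}$$
The *explicit rule* takes $\lambda=\min\{1,\,2(1-\beta)\varphi_s(x)/(L_s\|d\|^2)\}$, where $L_s\le L$ is a Lipschitz constant for block $s$.

By (3) and convexity of $h_s$, inequality (5) holds whenever $\lambda\le1$ and $\lambda L_s\|d\|^2\le2(1-\beta)\varphi_s(x)$. Therefore both rules give $\lambda\in(0,1]$ satisfying (5), and
$$\lambda=1\quad\text{if }L\|d\|^2\le2(1-\beta)\varphi_s(x),\tag{6}$$
$$\lambda L\|d\|^2\ge b\,\varphi_s(x)\quad\text{if }\lambda<1,\qquad\text{where }b=2\theta(1-\beta).\tag{7}$$

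For the rest of this section, suppose that $\varphi_i(z^0)\le\delta_0$ for all $i$. Suppose also that either the explicit rule is used, or the Armijo rule is used and $h$ is affine. In both cases
$$B(x^+)\le B(x)+\lambda\,[C_s(x_s)-C_s(y_s)].\tag{8}$$
For affine $h$ this is just the inequality $\Phi(x^+)\le\Phi(x)$. For the explicit rule, (3) with $L_s$ gives $B(x^+)\le B(x)+\lambda[\langle g_s(x)-\bar g_s,d\rangle+\varphi_s(x)]$, and the bracket equals $C_s(x_s)-C_s(y_s)$.

Consider stage $l$, with all sums taken over its iterations. By (4) and (5), we have $\Phi\le\Delta:=n\delta_l/\nu$ throughout the stage, and
$$\sum\lambda\le\Lambda:=n/(\beta\nu).$$
In particular, there are at most $\Lambda$ unit steps. Since $0\le B\le\Delta$ and $C_s(x_s)\le\Delta$, summing (8) yields
$$\sum\lambda\,[C_s(x_s)+C_s(y_s)]\le\Delta+2\Lambda\Delta\le3\Lambda\Delta.\tag{9}$$
The quantity $L\|d\|^2$ is bounded by $L\rho^2$, and also by $L\rho\|d\|\le\kappa[C_s(x_s)+C_s(y_s)]$. Hence (7) and (9) bound the number $V_l$ of iterations in the stage:
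$$V_l\le\Lambda+\frac\Lambda b\min\Big\{\frac{L\rho^2}{\delta_l},\ \frac{3n\kappa}\nu\Big\}.$$

Let $t$ be the first index with $n\delta_t<\tau^2/(2L)$. Then $Y(z^t)=\{\bar x\}$ by (4) and Lemma 1(b). We divide the stages $l\le t$ into three groups.

* Each stage with $\delta_l>L\rho^2$ has $O(n)$ iterations.
* For $\tau\rho/n\le\delta_l\le L\rho^2$, the first term of the minimum gives a geometric sum of order $n^2\kappa$.
* The remaining stages have $\nu\tau^2/(2nL)\le\delta_l<\tau\rho/n$. There are $O(\ln2\kappa)$ of them, each with $O(n^2\kappa)$ iterations.

This proves the following estimate.

**Theorem 1.** *Let (A1)–(A3) hold and let $\varphi_i(z^0)\le\delta_0$ for all $i$. Suppose that (APL) uses the explicit rule, or that it uses the Armijo rule and $h$ is affine. Then it reaches a point $z^t$ with $Y(z^t)=\{\bar x\}$ within*
$$c_1\Big\{n^2\kappa\ln(2\kappa)+n\ln\Big(1+\frac{\delta_0}{L\rho^2}\Big)\Big\}$$
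*iterations, where $c_1$ depends only on $\beta,\theta,\nu$.*

## 4 An example of slow termination

We now show that the factor $n^2\kappa$ is really present.

**Theorem 2.** *For any $\beta,\nu\in(0,1)$ there are $n_0$ and $c_2>0$ with the following property. Let $\kappa\ge n\ge n_0$ and $\delta_0\ge\tau\rho$. Then $\mathcal P(n,L,\rho,\tau)$ contains a problem with quadratic $f$, $h=0$ and a box $X$, together with a point $z^0\in X$ whose partial gaps are at most $\delta_0$, such that*
$$\bar x\notin Y(x^k)\quad\text{and}\quad\Phi(x^k)\ge\tau\rho/3\qquad\text{for all }k\le c_2n^2\kappa.$$
*Here $x^k$ is the point of (APL) after $k$ iterations in total. The assertion holds for all choices of admissible blocks, of vertices $y_s\in Y_s(x)$, and of stepsizes $\lambda\in(0,1]$ satisfying (5) and (6).*

The example has one large block, which zigzags and therefore moves slowly. Many scalar blocks have gaps just below the tolerance. Each of them becomes admissible only after the large block has made some progress, and its step creates new work for the large block. A last group of scalar blocks would remove the zigzag and makes the solution sharp, but its gaps stay below the tolerance.

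### 4.1 Construction

After rescaling, $L=2$, $\rho=3$ and $\tau=6/\kappa\le6/n$. Set
$$K=\frac3{1-\beta},\quad M=\lceil32K\rceil,\quad n_0=\frac{700K}{\beta\nu},\quad m=\Big\lfloor\frac n{3M}\Big\rfloor,\quad P=n-1-Mm.$$
We do not optimize the constants. Note that $M\le33K$, $m-1\ge n/(6M)$ and $P\ge n/2$.

Since $\delta_1\ge3\nu\tau\ge1536K\tau/n$, there is a last index $l\ge1$ with $\delta_l\ge1536K\tau/n$. Put $\delta=\delta_l$ and $\omega=\sqrt{\delta/K}$. Then
$$\frac{1536\,\tau}n\le\omega^2\le\frac{1536\,\tau}{\nu n},\qquad\text{whence}\quad\omega\ge16\tau,\quad n\omega^2\le5.\tag{10}$$

Let $r=1,\dots,M$ and $j=1,\dots,m$. The $n$ blocks are:

* block 1, consisting of $\xi\in[-1,1]$ and all the variables $u_{rj}\in[0,\omega]$;
* $Mm$ scalar blocks $q_{rj}\in[0,\omega]$;
* $P$ scalar blocks $p_i\in[0,(1+\tau)/P]$.

With the constants $u_{r0}=\omega/2$, define
$$\begin{aligned}f={}&\tfrac12\Big(\xi-\sum_ip_i\Big)^2-2\tau\sum_ip_i\\&+\sum_{r,j}\Big\{\tfrac12\big(q_{rj}-\tfrac14u_{rj}\big)^2+\tfrac12\big(q_{rj}-\tfrac14u_{r,j-1}\big)^2+\tfrac\omega{16}u_{rj}-\big(K-\tfrac18\big)\omega q_{rj}\Big\}.\end{aligned}$$
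The starting point is $z^0=0$.

The function $f$ is convex, and the diagonal blocks of its Hessian $H$ have norms at most 2. By (10), all diameters are at most 3. Thus (A1) and (A2) hold. Next,
$$\frac{\partial f}{\partial q_{rj}}=2q_{rj}-\tfrac14(u_{rj}+u_{r,j-1})-\big(K-\tfrac18\big)\omega\le-\tfrac78\omega\quad\text{on }X,\tag{11}$$
$$\frac{\partial f}{\partial u_{rj}}=\tfrac14\big(\tfrac14u_{rj}-q_{rj}\big)+\tfrac14\big(\tfrac14u_{rj}-q_{r,j+1}\big)+\tfrac\omega{16},\tag{12}$$
where the middle term of (12) is absent for $j=m$. Consequently, on $X$,
$$-\frac\omega2\le\frac{\partial f}{\partial u_{rj}}\le-\frac\omega{16}\qquad\text{if }q_{rj}=\omega.\tag{13}$$

Let $\bar x$ be the vertex where every variable is at its upper bound. The derivatives in $\xi$ and $p_i$ at $\bar x$ equal $-\tau$. The others are at most $-\tau$ by (10), (11) and (13). Hence
$$C(x)\ge\tau\|x-\bar x\|_1\quad\forall x\in X,\tag{14}$$
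and (A3) holds.

### 4.2 Properties of the trajectories

Put $\Gamma=M\omega^2$. We call $x\in X$ *regular* if there are integers $m_1,\dots,m_M\in\{0,\dots,m\}$ such that:

(i) $q_{rj}=\omega$ for $j\le m_r$, and $q_{rj}=u_{rj}=0$ for $j>m_r$;

(ii) $\omega-u_{rj}\le\frac12(\omega-u_{r,j+1})$ for $1\le j<m_r$;

(iii) all $p_i$ are zero, and $|\xi|\le\Gamma/\beta$.

**Lemma 2.** *Let $x$ be regular and let the tolerance be $\delta$.*

*(a) No block $p_i$ is admissible. The block $q_{rj}$ is admissible if and only if $j=m_r+1$ and $u_{r,m_r}\ge\omega/2$.*

*(b) If $m_r<m$ for all $r$, then some block is admissible and $\bar x\notin Y(x)$.*

*(c) Every iteration allowed in Theorem 2 leads to a regular point. A step in $q_{rj}$ increases $m_r$ by one. A step in block 1 keeps all $m_r$ and has $\lambda\le4\Gamma/\beta$.*

**Proof.** (a) The derivative in $p_i$ is $-\xi-2\tau$. By (10) and $n\ge n_0$, the gap of this block is at most
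$$\Big(\frac\Gamma\beta+2\tau\Big)\frac4n\le\frac{132\,\delta}{\beta n}+\frac{\omega^2}{192}<\delta.$$
By (11), the gap of $q_{rj}$ is zero for $j\le m_r$. For $j>m_r$ it equals
$$\delta+\tfrac\omega4\big(u_{r,j-1}-\tfrac\omega2\big).\tag{15}$$
Since $u_{r,j-1}=0$ for $j>m_r+1$, assertion (a) follows.

(b) For $j>m_r$ the derivative (12) equals $\omega/16>0$. Together with (13), this shows that every point of $Y_1(x)$ has $u_{rj}=\omega$ for $j\le m_r$ and $u_{rj}=0$ for $j>m_r$. In particular, $\bar x\notin Y(x)$ if some $m_r<m$. Writing $a=|\xi|$, we also obtain
$$\varphi_1(x)=a(1+a)+\psi,\qquad\psi=\sum_r\sum_{j=1}^{m_r}\Big|\frac{\partial f}{\partial u_{rj}}\Big|(\omega-u_{rj}).$$
Suppose that all $m_r<m$ and no scalar block is admissible. By (a), $u_{r,m_r}<\omega/2$ for every $r$, which forces $m_r\ge1$. Then (13) gives $\psi\ge M\omega^2/32\ge\delta$, so block 1 is admissible.

(c) For an admissible block $q_{rj}$ we have $L\|d\|^2=2\omega^2\le2(1-\beta)\delta$. By (6) the step is a unit one, so $q_{rj}$ becomes $\omega$. If $j>1$, the one new inequality in (ii) holds because $u_{r,j-1}\ge\omega/2$ and $u_{rj}=0$.

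A step in block 1 multiplies every $\omega-u_{rj}$ with $1\le j\le m_r$ by $1-\lambda$, and leaves the other variables $u_{rj}$ at zero. So (i) and (ii) persist. Moreover, (ii) gives $\omega-u_{rj}\le2^{j-m_r}\omega$, and hence $\psi\le\Gamma$ by (13).

Since $y_1$ is a vertex, the $\xi$-component of $d$ has modulus $1+a$. Its sign is opposite to that of $\xi$ if $\xi\ne0$. The second derivative of $f$ along $d$ is therefore at least $(1+a)^2$, and (5) implies $\lambda(1+a)^2\le2(1-\beta)\varphi_1(x)$. Thus
$$\lambda(1+a)\le2(1-\beta)(a+\Gamma)\le4\Gamma/\beta.$$
The new value of $|\xi|$ is
$$|a-\lambda(1+a)|\le\max\{a,\ (1-2\beta)a+2(1-\beta)\Gamma\}.$$
The second expression in the maximum is affine in $a$, and it is at most $\Gamma/\beta$ both at $a=0$ and at $a=\Gamma/\beta$. Hence (iii) persists. $\Box$

**Proof of Theorem 2.** The point $z^0=0$ is regular with all $m_r=0$. There $\varphi_1=0$, and the other partial gaps are at most $\delta$ by (15) and Lemma 2(a). So the stages before stage $l$ contain no iterations.

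By Lemma 2, all points of stage $l$ are regular, and this stage cannot end before some $m_r$ reaches $m$. Until then $\bar x\notin Y(x)$. Also, since all $p_i$ vanish, (14) gives $\Phi(x)\ge\tau=\tau\rho/3$.

Let $r$ be the first index for which $m_r$ reaches $m$; if there is none, we are done. For each $j=1,\dots,m-1$, the variable $u_{rj}$ must grow from 0 to at least $\omega/2$ during the period when $m_r=j$. One iteration increases it by at most $4\Gamma\omega/\beta$. These periods are disjoint, so by (10) they contain at least
$$\frac{(m-1)\beta}{8\Gamma}\ge\frac n{6M}\cdot\frac{\beta\nu n}{8M\cdot1536\,\tau}>\frac{\beta\nu}{10^6M^2}\,n^2\kappa$$
iterations. We take $c_2=\beta\nu/(10^6M^2)$. $\Box$

**Remark 1.** Choosing a block with the largest partial gap agrees with (APL) for any tolerances. So Theorem 2 covers the greedy (Gauss–Southwell) method, with no condition on $\delta_0$. It also covers exact line search, which satisfies (5) and (6) with $\beta=1/2$ on quadratic problems. Finally, taking $\varepsilon=\tau\rho/3$ shows that the estimate $O(n^2L\rho^2/\varepsilon)$ of [7] is attained even on problems with a sharp solution.

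### 4.3 Comparison with the ordinary method

The ordinary conditional gradient method takes $y\in Y(x)$, $d=y-x$ and $x^+=x+\lambda d$. We let it use the Armijo rule with $\varphi$ in place of $\varphi_s$.

**Proposition 1.** *On the problem of Theorem 2, the ordinary conditional gradient method started at $z^0$ reaches a point with $Y(x)=\{\bar x\}$ after $O(\kappa\ln\kappa)$ iterations, that is, $O(n\kappa\ln\kappa)$ calls. The constants depend only on $\beta$ and $\theta$.*

**Proof.** The moduli of the $\xi$- and $p$-components of $d$ sum to at most 4, and the other components have moduli at most $\omega\le1$. The formula for $f$ and (14) therefore give
$$\langle Hd,d\rangle\le4\|d\|_1\le4[C(x)+C(y)]/\tau.$$
Fix $\Delta>0$ and consider the consecutive iterations with $\Delta/2<\Phi(x)\le\Delta$. There $\varphi(x)>\Delta/2$, so $\sum\lambda\le2/\beta$. Since $C$ is affine, (8) holds with $C$ in place of $C_s$. As in (9), we get $\sum\lambda[C(x)+C(y)]\le5\Delta/\beta$.

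If $\lambda<1$, the step $\lambda/\theta$ was rejected, so $\lambda\langle Hd,d\rangle\ge b\Delta/2$. Hence there are at most $2/\beta+40/(b\beta\tau)=O(\kappa)$ iterations in the group considered. Since $\Phi(z^0)\le n\delta\le5K$, after $O(\ln\kappa)$ halvings of $\Delta$ we have $\Phi<\tau^2/4$, and Lemma 1(b) applies. $\Box$

## 5 A lower bound for arbitrary methods

We now admit any randomized method that knows $f$, $h$, the parameters of the class and a feasible point, but learns about the sets $X_i$ only through calls. The vectors $v$ in these calls are arbitrary.

**Theorem 3.** *Let $\kappa\ge16$. Suppose that a method outputs $\bar x$ with probability at least $3/4$ for every problem of $\mathcal P(n,L,\rho,\tau)$ and every way of answering the calls. Then it makes at least $n\kappa/96$ calls on average on some problem of this class with $h=0$ and blocks of dimension $\lfloor\kappa/8\rfloor$.*

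**Proof.** Take $L=1$, $\rho=2$, $\tau=2/\kappa$ and $m=\lfloor\kappa/8\rfloor-1\ge\kappa/24$. Let $e_0,\dots,e_m$ be the coordinate vectors of $\mathbb R^{m+1}$. Put $\sigma_{i0}=1$, and let $\sigma_{ij}$, $1\le j\le m$, be independent uniform signs. Define
$$a_{ij}=\sigma_{ij}e_j,\qquad\bar x_i=\frac1{2(m+1)}\sum_{j=0}^ma_{ij},\qquad X_i=\operatorname{conv}\{\bar x_i,a_{i0},\dots,a_{im}\},$$
and $f(x)=\frac12\|x\|^2$. The given feasible point has all blocks equal to $e_0$. We have
$$\langle\bar x_i,a_{ij}-\bar x_i\rangle=\frac1{4(m+1)}\ge\tau,\qquad\|a_{ij}-\bar x_i\|\le1.$$
So $C_i\ge R_i$ at the vertices of $X_i$, and by convexity on all of $X_i$. Hence the problem belongs to the class.

A call $(i,v)$ is answered as follows. We inspect the signs $\sigma_{ij}$ in order of decreasing $|v_j|$, with ties broken by index. We stop at the first $j$ with $\sigma_{ij}v_j\le0$ and return $a_{ij}$. This point solves (2): its value $-|v_j|$ is the least among $a_{i0},\dots,a_{im}$, and $\langle v,\bar x_i\rangle\ge-|v_j|/2$. If there is no such $j$, all signs of the block have been inspected, and we return a solution of (2) chosen by a fixed rule.

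The answers depend only on the inspected signs, which we may reveal to the method. Given the past, the other signs remain independent and uniform. Each newly inspected random sign ends the scan with probability at least $1/2$, so a call inspects at most two new random signs on average. If $T$ is the number of calls and $Z$ is the number of random signs inspected, then $\mathbb EZ\le2\,\mathbb ET$.

The point $\bar x$ determines all $nm$ signs. So if $Z<nm$, the output is correct with conditional probability at most $1/2$. It follows that $\mathbb P(Z=nm)\ge1/2$, and $\mathbb ET\ge nm/4\ge n\kappa/96$. This bound then holds for some fixed choice of the signs. $\Box$

## 6 A randomized method with the optimal estimate

The blocks in Theorem 3 do not interact. We show that for $\kappa\ge\ln^2n$ an arbitrary interaction costs only a constant factor. Assumptions (A1)–(A3) hold throughout this section.

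### 6.1 Plain random steps

A *plain step* with stepsize $\lambda\in(0,1]$ draws $i\in I$ uniformly, finds $y_i\in Y_i(x)$, and sets $x^+=x+\lambda U_i(y_i-x_i)$. Part (b) below follows the analysis of [4].

**Proposition 2.** *Let $x^0\in X$.*

*(a) After $k$ plain steps with $\lambda=1/(2\kappa)$, we have*
$$\mathbb P\big(Y(x^k)\ne\{\bar x\}\big)\le2n^2\kappa^2e^{-k/(4n\kappa)}.$$

*(b) Make $\lceil n\ln n\rceil$ plain steps with $\lambda=1$, and then $\lceil2n\kappa\rceil$ plain steps with $\lambda_k=2n/(k+2n)$, $k=0,1,\dots$ The resulting point $x\in X$ satisfies $\mathbb EB(x)\le n\tau\rho$.*

**Proof.** Let $y\in Y(x)$ collect the answers for the $n$ possible draws. Lemma 1(a) and convexity of $B$ give $\langle g(x)-\bar g,y-x\rangle\le-R(y)-B(x)$. By (3), conditionally on the past,
$$\mathbb EB(x^+)\le\Big(1-\frac\lambda n\Big)B(x)-\frac\lambda nR(y)+\frac{L\lambda^2}{2n}\|y-x\|^2.\tag{16}$$

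(a) We have $L\|y-x\|^2\le\kappa[R(x)+R(y)]$ and $\mathbb ER(x^+)\le R(x)+\frac\lambda n[R(y)-R(x)]$. Combining these with (16) shows that each step multiplies the mean of $B+R/2$ by at most $1-\lambda/(2n)$. Initially $B+R/2\le n^2L\rho^2$ by Lemma 1(c). Markov's inequality and Lemma 1(b) complete the argument.

(b) By (16), $\mathbb EB(x^+)\le(1-\lambda/n)B(x)+L\rho^2\lambda^2/2$. With Lemma 1(c), this gives $\mathbb EB\le nL\rho^2$ after the unit steps. Induction then gives $\mathbb EB\le2n^2L\rho^2/(k+2n)$ after $k$ further steps. $\Box$

Thus uniform selection with a constant stepsize already needs only $O(n\kappa\ln(2n\kappa))$ iterations, in contrast with Theorem 2. It remains to remove the logarithm.

### 6.2 The basic cycle

The idea is to change the vector in (2) by at most $\tau/2$ per inner step. By Lemma 1(a), the last answer then keeps half of its margin for the new vector, so no second-order error term appears.

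**Basic cycle.** The input is an index $i$, a vector $v$, a point $z\in X_i$ and a number $\gamma>0$. Put $y^0=z$, $t_0=1$, $j=0$.

*Step 1:* Find $a^j\in S_i(v+\gamma(y^j-z))$ and set, with the convention $\tau/0=\infty$,
$$s_j=\min\Big\{2-t_j,\ \frac\tau{2\gamma\|a^j-y^j\|}\Big\},\qquad t_{j+1}=t_j+s_j,\qquad y^{j+1}=\frac{t_jy^j+s_ja^j}{t_{j+1}}.$$

*Step 2:* If $t_{j+1}<2$, increase $j$ by one and return to Step 1. Otherwise put $J=j+1$ and output
$$d=y^J-z,\qquad z'=\sum_{j<J}s_jy^{j+1}.$$

The cycle is finite, since $s_j\ge\tau/(2\gamma\rho)$ at all steps but the last. It makes $J$ calls. Since $\sum_js_j=1$, we have $z'\in X_i$.

**Lemma 3.** *Put $W=\sum_js_jR_i(a^j)$. Then*
$$2\langle v-\bar g_i,d\rangle+\gamma\|d\|^2\le\langle v-\bar g_i,\bar x_i-z\rangle+\tfrac\gamma2\big(\|z-\bar x_i\|^2-\|z'-\bar x_i\|^2\big)-\tfrac12W,\tag{17}$$
$$R_i(z')\le\tfrac34\,[R_i(z)+W],\tag{18}$$
$$J-1\le2\gamma\tau^{-2}\,[R_i(z)+2W].\tag{19}$$

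**Proof.** Let
$$Q(y)=\langle v-\bar g_i,y-\bar x_i\rangle+\tfrac\gamma2\|y-z\|^2-\tfrac\gamma2\|\bar x_i-z\|^2,$$
and write $G=Q'(y^{j+1})$. Since $\gamma\|y^{j+1}-y^j\|\le\tau/2$, Lemma 1(a) gives $\langle G,\bar x_i-a^j\rangle\ge R_i(a^j)/2$. Also,
$$Q(y^j)\ge Q(y^{j+1})+\langle G,y^j-y^{j+1}\rangle,$$
$$0=Q(\bar x_i)=Q(y^{j+1})+\langle G,\bar x_i-y^{j+1}\rangle+\tfrac\gamma2\|y^{j+1}-\bar x_i\|^2.$$
Add these relations with weights $t_j$ and $s_j$. The terms containing $G$ sum to $s_j\langle G,\bar x_i-a^j\rangle$, so
$$t_jQ(y^j)\ge t_{j+1}Q(y^{j+1})+\tfrac12s_jR_i(a^j)+\tfrac\gamma2s_j\|y^{j+1}-\bar x_i\|^2.$$
Summing over $j$ and using convexity gives
$$Q(z)\ge2Q(z+d)+\tfrac12W+\tfrac\gamma2\|z'-\bar x_i\|^2.$$
Substituting $Q(z+d)=Q(z)+\langle v-\bar g_i,d\rangle+\frac\gamma2\|d\|^2$ yields (17).

Next, $t_jy^j=z+\sum_{k<j}s_ka^k$, hence $R_i(y^j)\le[R_i(z)+W]/t_j$. Since $\sum_js_j/t_{j+1}\le\ln2<3/4$, we obtain (18). Finally, for $j<J-1$,
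$$\frac{\tau^2}{2\gamma}=\tau s_j\|a^j-y^j\|\le s_j\,[R_i(a^j)+R_i(z)+W].$$
Summation gives (19). $\Box$

### 6.3 The whole method

**Method (Upper level).** Put $\alpha=1/\sqrt\kappa$, $\gamma=\alpha L$ and $\eta=\alpha/(2n)$. Let $x=z$ be the point produced in Proposition 2(b). Repeat the following round.

*Step 1:* Make $n$ iterations of this form. Set $w=(1-\eta)x+\eta z$ and draw $i\in I$ uniformly. Run the Basic cycle with input $i$, $g_i(w)$, $z_i$, $\gamma$. Replace $x$ by $w+\alpha U_id$ and $z_i$ by $z'$.

*Step 2:* Find $y\in Y(x)$ and $y'\in Y(y)$. If $y'=y$, output $y$ and stop.

The points $z$ stay in $X$. The points $x$ and $w$ may leave $X$, which (A2) permits.

**Theorem 4.** *On every problem of $\mathcal P(n,L,\rho,\tau)$ with $\kappa\ge1$, the method stops with probability one and outputs $\bar x$. The mean number of calls, and also of partial gradient evaluations, is at most*
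$$170\,n\kappa+31\,n\sqrt\kappa\,\ln n.$$

**Proof.** If the method stops, then $y\in Y(y)$, so $y=\bar x$. By Lemma 1(b), Step 2 does stop whenever $B(x)<\tau^2/(2L)$. For the estimates we let the iterations continue indefinitely. Put
$$D(z)=\frac{\alpha\gamma}4\|z-\bar x\|^2,\qquad\Psi=B(x)+D(z)+\frac\alpha6R(z).$$
Since $\alpha\gamma=\tau/\rho$, we have $D\le R/4$ on $X$, and therefore
$$\Psi\le B(x)+\tfrac5{12}R(z).\tag{20}$$

Consider one iteration, and mark the new values by $+$. From (3) and (17),
$$B(x^+)+D(z^+)\le B(w)+\frac\alpha2\langle g_i(w)-\bar g_i,\bar x_i-z_i\rangle+D(z)-\frac\alpha4W.$$
The mean over $i$ of the first two terms on the right is
$$B(w)+\langle B'(w),(1-\eta)x+\eta\bar x-w\rangle\le(1-\eta)B(x).$$
By (18), $\mathbb ER(z^+)\le R(z)-R(z)/(4n)+\frac34\mathbb EW$. Hence, conditionally on the past,
$$\Psi-\mathbb E\Psi^+\ge\eta B(x)+\frac\alpha{24n}R(z)+\frac\alpha8\mathbb EW.\tag{21}$$

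We use (21) in two ways. Comparison with (20) gives $\mathbb E\Psi^+\le(1-\eta/5)\Psi$. Comparison with (19) gives
$$\mathbb E(J-1)\le\frac{2\alpha L}{\tau^2}\Big[\frac{R(z)}n+2\,\mathbb EW\Big]\le\frac{48L}{\tau^2}\,(\Psi-\mathbb E\Psi^+).$$
Initially $\mathbb E\Psi\le\frac32n\tau\rho$, by (20) and Proposition 2(b). So the sum of the numbers $J-1$ over all iterations has mean at most $72n\kappa$.

By Markov's inequality, the method needs more than $r$ rounds with probability at most $\min\{1,\,3n\kappa e^{-r/(10\sqrt\kappa)}\}$. Hence the mean number of rounds is at most $1+10\sqrt\kappa\,[1+\ln(3n\kappa)]$. Apart from the calls already counted, a round makes $3n$ calls. The mean total is therefore at most
$$\lceil n\ln n\rceil+\lceil2n\kappa\rceil+72n\kappa+3n+30n\sqrt\kappa\,[1+\ln(3n\kappa)].$$
Since $1+\ln3<2.1$ and $\ln\kappa\le0.75\sqrt\kappa$, the stated bound follows. Each call needs at most one new partial gradient. $\Box$

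By Theorems 3 and 4, for $\kappa\ge\max\{16,\ln^2n\}$ the least worst-case mean number of calls on $\mathcal P(n,L,\rho,\tau)$ lies between $n\kappa/96$ and $201\,n\kappa$.

**Remark 2.** The constant $\tau$ need not be known. Run the method with the trial values $\kappa'=1,2,4,\dots$ and $\tau'=L\rho/\kappa'$, and interrupt each run after four times the bound of Theorem 4. Any output is correct, and each run with $\kappa'\ge\kappa$ succeeds with probability at least $3/4$. The budgets grow by factors between $\sqrt2$ and 2, so the mean cost keeps the same order.

## 7 Conclusions

We have quantified finite termination at a sharp solution on a product of $n$ sets. For large $n$ and $\kappa\ge n$, and under the conditions of Theorems 1 and 2, the worst case of the adaptive PL method is $n^2\kappa$ iterations up to logarithmic terms. No choice among the admissible blocks improves this order. For randomized methods the optimal number of calls has order $n\kappa$ when $\kappa\ge\max\{16,\ln^2n\}$.

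Three questions are left open: whether the factor $\ln 2\kappa$ in Theorem 1 is necessary, what the worst case of the adaptive method is for $\kappa<n$, and whether the second term in Theorem 4 is necessary for $\kappa<\ln^2n$.
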